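# Isotone generalized projections onto arbitrary proper cones

Claude

*Autonomous unpublished manuscript*

Let $K\subset\mathbb R^n$ be any proper cone and $L$ any ellipsoidal (Lorentz) cone whose interior contains $K\setminus\{0\}$. We construct a smooth, strictly convex, asymmetric norm for which the projection onto $K$ preserves the order induced by $L$. Conversely, let $K$ be smooth and strictly convex of dimension at least four, or the semidefinite or copositive cone of order at least three. Then no non-ellipsoidal proper cone whose interior contains $K\setminus\{0\}$ admits even an isotone retraction onto $K$. For the first two families we determine, for all proper ordering cones, all isotone projections defined by convex functions differentiable off the origin. None of them is defined by an even function.

**Keywords:** generalized projections; isotone retractions; Lorentz cone; semidefinite cone; complementarity

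**AMS Subject Classifications:** 90C25; 90C33; 47H07; 52A20

## 1. Introduction

Given a convex function $\varphi$ which measures the size of vectors, the generalized projection $P^\varphi_K(x)$ of a point $x$ onto a proper cone $K\subset\mathbb R^n$ is the minimizer of $\varphi(x-y)$ over $y\in K$. The Euclidean norm gives the usual projection $P_K$. Order properties of projections are studied largely because the complementarity problem

$$(NCP)\qquad x\in K,\quad F(x)\in K^*,\quad \langle x,F(x)\rangle=0$$

is equivalent to the equation $x=P_K(x-F(x))$. When the projection is isotone, this equation can be treated by order methods [10,16].

Very few cones have been accessible in this way. Isac and Németh [9] showed that $P_K$ preserves the order induced by $K$ only for certain simplicial cones. Two relaxations have been tried.

The first is to change the distance. Ferreira and Németh [5] allowed any even convex function $\varphi$ which is differentiable off the origin and gives unique nearest points. They proved that the cones obtained are exactly the simplicial ones.

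The second is to change the order. Following their work [14], A.B. Németh and S.Z. Németh [15] posed the problem of finding, for a given $K$, a proper cone $L$ whose order is preserved by $P_K$. They showed that there is no such $L$ for self-dual, smooth, strictly convex cones of dimension at least three, nor for some simplicial cones. More recently, S.Z. Németh [17] replaced isotonicity by a weaker scalar property, one motivation being that the semidefinite cone remained out of reach.

We show that the obstruction disappears completely when the two relaxations are combined and $\varphi$ is not required to be even. Our main results are the following.

* **Existence.** For *every* proper cone $K$ and every ellipsoidal cone $L$ with $K\setminus\{0\}\subset\operatorname{int}L$, there is a smooth, strictly convex, asymmetric norm $\varphi$ such that $P^\varphi_K$ is $L$-isotone (Theorem 4). This gives a convergent isotone iteration for every homogeneous monotone linear complementarity problem on $K$ which has a nonzero solution (Theorem 5).
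* **The order is forced.** If $K$ is curved in the sense of Section 5 and $L$ is a proper cone with $K\setminus\{0\}\subset\operatorname{int}L$, then an $L$-isotone retraction onto $K$ exists if and only if $L$ is ellipsoidal (Theorem 11). No regularity of $L$ or of the retraction is assumed.
* **Classification.** For smooth strictly convex cones of dimension at least four and semidefinite cones of order at least three, our construction gives all isotone generalized projections with $\varphi$ differentiable off the origin, whatever the proper ordering cone. An even $\varphi$ never works for these cones (Theorem 13).

Several ingredients have known origins. The mapping in Section 3 is a homogeneous version of the nearest point projection in hyperbolic space [2], and the decomposition behind it has the form of the Zariski decomposition on an algebraic surface [21]. What we add is that it is an isotone generalized projection of the whole linear space. The unit ball is built by an elementary convex extension argument of the kind found in [1,6].

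Theorem 11 is an order analogue of Bruck's theorem [3] that a Banach space of dimension at least three with a bounded smooth convex nonexpansive retract is a Hilbert space. Its geometric core, Proposition 9, is dual to a statement about flat shadow boundaries from point light sources. The closest works are the ellipsoid characterizations of Blaschke–Kakutani type in [4,8,11,22], and we claim no priority for the special case in which the light sources fill a hypersurface. We need arbitrary convex boundaries and families of light sources of dimension as small as two, so we give a full proof. It uses the parallel transport of affine differential geometry, in the spirit of the Cartan–Norden theorem [18].

Section 2 contains the notation and a comparison lemma. In Section 3 we construct the isotone projections and the iteration. Section 4 studies families of positive linear projections, and Section 5 applies the outcome to prove the two converse results. Section 6 contains some final remarks.

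## 2. Generalized projection

In this section we recall the setting of [5] and prove a lemma which describes an isotone retraction near a ray of the cone. For standard facts of convex analysis we refer to [20].

Let $n\ge2$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm. When a vector $f$ is used as a functional, we write $f(x)=\langle f,x\rangle$ and $H_f=\ker f$.

A cone is *proper* if it is closed, convex and pointed and has nonempty interior. The dual of $K$ is $K^*=\{f: f\ge0\text{ on }K\}$. For a proper cone $L$, the relation $x\le_L y$ means $y-x\in L$, and a mapping which preserves this relation is *$L$-isotone*. A *retraction* onto $K$ is a mapping $\mathbb R^n\to K$ which fixes each point of $K$. It need not be continuous.

The *tangent cone* of $K$ at $p\in K$ is $K_p=\operatorname{cl}\bigcup_{t>0}(K-tp)$. It contains the line $\mathbb Rp$. A boundary point $p$ is *smooth*, with *normal* $f$, if $K_p=\{x:f(x)\ge0\}$. A nonzero boundary point $p$ is a *corner* if $K_p\cap(-K_p)=\mathbb Rp$. The cone is *smooth* if all its nonzero boundary points are smooth, and *strictly convex* if each supporting hyperplane meets it in at most a ray.

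The letter $\varphi$ always denotes a convex function on $\mathbb R^n$ which is differentiable on $\mathbb R^n\setminus\{0\}$ and satisfies the first three hypotheses of [5]:

* **H1.** $\varphi(0)=0$.
* **H2.** $\varphi\ge0$.
* **H3.** For each $x$, the function $y\mapsto\varphi(x-y)$ has a unique minimizer on each nonempty closed convex set.

The fourth hypothesis of [5], that $\varphi$ is even, is *not* assumed.

The minimizer on a proper cone $K$ is denoted by $P^\varphi_K(x)$. This mapping is continuous, and for $x\notin K$ and $p\in K$,

$$p=P_K^\varphi(x)\iff -\nabla\varphi(x-p)\in K^*\ \text{ and }\ \langle\nabla\varphi(x-p),p\rangle=0.\tag{1}$$

Continuity and necessity are Proposition 4 and Corollary 6 of [5], whose proofs do not use evenness. Sufficiency follows from convexity.

The gradient $\nabla\varphi$ is continuous and nonzero off the origin. The set $\{\varphi\le1\}$ is compact, smooth and strictly convex, and has $0$ in its interior. So each $f\ne0$ attains its minimum on this set at a single point $r(f)$, which depends continuously on $f$. Moreover, $\nabla\varphi(r(f))$ is a negative multiple of $f$.

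Suppose that $f\in K^*\setminus\{0\}$, $p\in K\cap H_f$, and $r\neq0$ is any vector for which $\nabla\varphi(r)$ is a negative multiple of $f$. Then $f(r)<0$, and (1) gives

$$P^\varphi_K(tp+r)=tp\qquad\forall t\ge0.\tag{2}$$

**Lemma 1** *Let $K,L$ be proper cones, $R$ an $L$-isotone retraction onto $K$, and $p\in K$. Suppose that $R(t_jp+y)-t_jp\to z$ for a sequence $t_j\to\infty$. Then, for all $a\in K_p$,*

$$y-a\in\operatorname{int}L\ \Rightarrow\ z-a\in L,\qquad\quad a-y\in\operatorname{int}L\ \Rightarrow\ a-z\in L.\tag{3}$$

*If $p$ is smooth with normal $f$ and $f(y)<0$, then the segment from $y$ to $z$ meets $H_f$ at a point $z'$. The linear projection onto $H_f$ which sends $y$ to $z'$ maps $L$ into $L$.*

*Proof* The sets $K-tp$ increase with $t$, so there are $k_j\in K$ with $k_j-t_jp\to a$. If $y-a\in\operatorname{int}L$, then $k_j\le_Lt_jp+y$ for large $j$. Hence $k_j\le_LR(t_jp+y)$, and $a\le_Lz$ in the limit. The second implication is proved in the same way.

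In the smooth case $f(z)\ge0$, so $z'$ exists. By convexity, (3) also holds with $z'$ in place of $z$. Each point of $\operatorname{int}L\setminus H_f$ is a positive multiple of $y-a$ or of $a-y$ for some $a\in H_f$, so the projection sends it into $L$. Such points are dense in $L$. ■

In the situation of (2), the lemma applies to an $L$-isotone $P^\varphi_K$ with $y=r$ and $z=0$.

## 3. Isotone generalized projections

In this section we construct an isotone generalized projection onto an arbitrary proper cone. We first define the mapping and then find a norm for it.

Let $J$ be a symmetric matrix with one positive and $n-1$ negative eigenvalues, and put $[x,y]=\langle Jx,y\rangle$. Then $\{x:[x,x]\ge0\}=L\cup(-L)$ for a proper cone $L$. The cones which arise in this way are called *ellipsoidal*. They are the images of the Lorentz cone under invertible linear maps. Write $|x|=[x,x]^{1/2}$ for $x\in L$. We shall use the following standard facts.

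* **L1.** If $x,y\in L$, then $[x,y]\ge0$. The inequality is strict if $x\in\operatorname{int}L$ and $y\ne0$.
* **L2.** If $p\in L\setminus\{0\}$, $[p,e]=0$ and $e\notin\mathbb Rp$, then $[e,e]<0$.
* **L3.** If $\ell\in\partial L$ and $[\ell,y]>0$, then $s\ell+y\in\operatorname{int}L$ for all large $s$.
* **L4.** If $x,y\in\operatorname{int}L$, then $|x+y|\ge|x|+|y|$, with equality only for proportional vectors.

Since $[x,x]-[y,y]=[x-y,x+y]$, fact L1 also gives

$$x\in\operatorname{int}L,\quad y\in L,\quad x-y\in L\setminus\{0\}\quad\Longrightarrow\quad|x|>|y|.\tag{4}$$

For the rest of this section, $K$ is a proper cone and $L$ is an ellipsoidal cone with $K\setminus\{0\}\subset\operatorname{int}L$. Such an $L$ exists for every $K$, because a compact base of $K$ lies inside a ball of its hyperplane. Define

$$K^\sharp=J^{-1}K^*,\qquad \mu(x)=\min\{[x,k]:k\in K,\ |k|=1\}.$$

The minimum is taken over a compact set. The cone $K^\sharp=\{\mu\ge0\}$ is proper and contains $L$, and its boundary is $\{\mu=0\}$. By L1, $x\le_Lx'$ implies $\mu(x)\le\mu(x')$.

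**Lemma 2** *There is $c>0$ such that*

$$[r-r',r-r']\le-c\|r-r'\|^2\qquad\forall r,r'\in\partial K^\sharp.\tag{5}$$

*Each $x\in K^\sharp$ has a unique decomposition*

$$x=p+r,\qquad p\in K,\quad r\in\partial K^\sharp,\quad[p,r]=0,\tag{6}$$

*and $|p|=\mu(x)$. If $x'=p'+r'$ is the decomposition of another point of $K^\sharp$, then*

$$[p'-p,r'-r]\le0.\tag{7}$$

*Proof* Given $r,r'\in\partial K^\sharp$, choose $k,k'\in K\setminus\{0\}$ with $[r,k]=[r',k']=0$. Then $[r-r',k]\le0\le[r-r',k']$. So $[r-r',k'']=0$ for some $k''\in K$ with $|k''|=1$. Now (5) follows from L2 and compactness.

Let $x\in K^\sharp$, let $k$ attain the minimum defining $\mu(x)$, and put $p=\mu(x)k$ and $r=x-p$. Then $[r,k]=0$. For $y\in K$ and $t\ge0$ we have $[x,k+ty]\ge\mu(x)|k+ty|$, with equality at $t=0$. Differentiation at $t=0$ gives $[r,y]\ge0$. Thus (6) holds.

Inequality (7) holds because its left side equals $-[p',r]-[p,r']$. If $x=x'$, then $p'-p=r-r'$, and (5) and (7) force $r=r'$. ■

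Define the *Lorentzian projection* $\Pi=\Pi_{K,L}$ by

$$\Pi(x)=\begin{cases}p,&\text{if } x\in K^\sharp\text{ has the decomposition (6)},\\0,&\text{if }x\notin K^\sharp.\end{cases}$$

It is a positively homogeneous retraction onto $K$, and it is nonzero exactly on $\operatorname{int}K^\sharp$.

**Proposition 3** *The mapping $\Pi$ is $L$-isotone.*

*Proof* Let $x\le_Lx'$. If $x\notin K^\sharp$, then $\Pi(x)=0\le_L\Pi(x')$. Otherwise both points belong to $K^\sharp$, and (5) and (7) give

$$[p'-p,p'-p]=[x'-x,x'-x]-2[p'-p,r'-r]-[r'-r,r'-r]\ge0.$$

If $p'-p\notin L$, it follows that $p-p'\in L\setminus\{0\}$. Then $p\ne0$, so $p\in\operatorname{int}L$, and (4) gives $\mu(x)>\mu(x')$. This contradicts $x\le_Lx'$. ■

**Theorem 4** *Let $K$ be a proper cone and $L$ an ellipsoidal cone with $K\setminus\{0\}\subset\operatorname{int}L$. There is a positively homogeneous convex function $\varphi$, differentiable off the origin and satisfying H1–H3, such that $P^\varphi_K=\Pi_{K,L}$. In particular, $P^\varphi_K$ is $L$-isotone.*

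*Proof* Let $\Gamma=\{r\in\partial K^\sharp:[r,r]=-1\}$. By (5) with $r'=0$, this set is compact and meets every ray of $\partial K^\sharp$. The mapping $\nu(r)=-Jr/\|Jr\|$ is Lipschitz on $\Gamma$. By (5), there is $c_1>0$ such that for all $r,r'\in\Gamma$,

$$\langle\nu(r),r\rangle=\frac1{\|Jr\|}\ge c_1,\qquad\langle\nu(r),r-r'\rangle=-\frac{[r-r',r-r']}{2\|Jr\|}\ge c_1\|r-r'\|^2.$$

Put $b(r)=r-\delta\nu(r)$. Since $1-\langle\nu(r),\nu(r')\rangle=\|\nu(r)-\nu(r')\|^2/2$, we can fix $\delta>0$ so small that

$$\langle\nu(r),b(r)\rangle\ge\frac{c_1}2,\qquad\langle\nu(r),b(r)-b(r')\rangle\ge\frac{c_1}2\|r-r'\|^2\ge\frac{c_1}8\|b(r)-b(r')\|^2.$$

The closed ball $B_r$ with centre $b(r)-\rho\nu(r)$ and radius $\rho$ consists of the points $y$ satisfying $\|b(r)-y\|^2\le2\rho\langle\nu(r),b(r)-y\rangle$. So we can fix $\rho$ so large that every $B_r$ contains $0$ and all the points $b(r')$. Define

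$$B=\bigcap_{r\in\Gamma}B_r+\{y:\|y\|\le\delta\}.$$

An intersection of balls of equal radius is strictly convex. Adding a ball preserves strict convexity and makes the boundary smooth. Also $0\in\operatorname{int}B$. Hence the gauge $\varphi(x)=\inf\{t>0:x\in tB\}$ is differentiable off the origin and satisfies H1–H3.

By construction, each $r\in\Gamma$ is a boundary point of $B$ with outer normal $\nu(r)$. Therefore $\nabla\varphi(r)$ is a negative multiple of $Jr$ for every nonzero $r\in\partial K^\sharp$. Comparing (1) with (6), we obtain $P^\varphi_K=\Pi$ on $K^\sharp$.

Finally, let $x\notin K^\sharp$ and suppose that $p=P^\varphi_K(x)\ne0$. By (1), $-\nabla\varphi(x-p)=Jr$ with $r\in K^\sharp\setminus\{0\}$ and $[r,p]=0$. So $r\in\partial K^\sharp$, and the gradients of $\varphi$ at $x-p$ and at $r$ have the same direction. As $B$ is strictly convex, $x-p$ is a positive multiple of $r$. This gives $x\in K^\sharp$, a contradiction. ■

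*Remark 1* On the symmetric $d\times d$ matrices, $d\geq2$, take $[X,Y]=a\operatorname{tr}X\operatorname{tr}Y-\operatorname{tr}XY$ with $a>1$, and let $K$ be the positive semidefinite cone. Here $J^{-1}Y=b(\operatorname{tr}Y)I-Y$, where $b=a/(ad-1)$. Writing $Z=Z^+-Z^-$ for the spectral splitting, (6) gives

$$\Pi(X)=(X-\theta I)^+,\qquad\text{where }\ \theta=b\operatorname{tr}(X-\theta I)^-,\quad\theta<\lambda_{\max}(X).$$

There is at most one such $\theta$, because $b(d-1)<1$. If there is none, then $\Pi(X)=0$. Thus, like the Euclidean projection, $\Pi$ is computed from one spectral decomposition.

### 3.1. *An isotone iteration for complementarity problems*

Let $A$ be a matrix with $\langle Ax,x\rangle\ge0$ for all $x$, and consider the problem

$$p\in K\setminus\{0\},\qquad Ap\in K^*,\qquad\langle p,Ap\rangle=0.\tag{8}$$

The skew-symmetric case includes the homogeneous self-dual formulation of any linear program whose variables and slacks range over proper cones.

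Put $M=\alpha J^{-1}A$, where $\alpha>0$ is so small that $\|M\|<1$ and $(I+M)(K\setminus\{0\})\subset\operatorname{int}L$. Define

$$U=(I+M)(I-M)^{-1},\qquad S=2\Pi-I,\qquad \Phi=\tfrac12(I+US).$$

This is the Douglas–Rachford scheme [13] with $[\cdot,\cdot]$ in place of the scalar product. For its Euclidean use in conic programming see [19]. The convergence argument below is of a type familiar in nonlinear Perron–Frobenius theory [12]. No order assumption is made on $A$.

**Theorem 5** *The mapping $\Phi$ is an $L$-isotone self-mapping of $\operatorname{int}L$. Let $x^0\in\operatorname{int}L$ and $x^{k+1}=\Phi(x^k)$. If (8) has a solution, then $x^k$ converges to a point $z$ for which $\Pi(z)$ solves (8). Otherwise the sequence is unbounded.*

*Proof* For $t\in[0,1]$ let $U_t=(I+tM)(I-tM)^{-1}$. If $x=(I-tM)y$, then

$$[U_tx,U_tx]-[x,x]=4t\alpha\langle Ay,y\rangle\ge0.$$

By continuity in $t$, the matrix $U$ maps $\operatorname{int}L$ into itself. So $U$ is $L$-isotone, and $|Ux|\ge|x|$ on $L$.

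Let $x\in\operatorname{int}L$ have the decomposition (6). Then $p\neq0$, and $Sx=p-r$ satisfies $[Sx,Sx]=[x,x]$ and $[Sx,p]>0$. Hence $Sx\in\operatorname{int}L$ and $|Sx|=|x|$. If $x\le_Lx'$, then by (7),

$$[Sx'-Sx,Sx'-Sx]=[x'-x,x'-x]-4[p'-p,r'-r]\ge0.$$

As $|Sx|\le|Sx'|$, relation (4) gives $Sx\le_LSx'$. Thus $\Phi$ is a continuous, positively homogeneous, $L$-isotone self-mapping of $\operatorname{int}L$. By L4, $|\Phi(x)|\ge|x|$, with equality only at fixed points.

The equation $USx=x$ means that $p-r=(I-M)y$ and $p+r=(I+M)y$ for some $y$, that is, $r=Mp$. So the fixed points of $\Phi$ in $\operatorname{int}L$ are exactly the points $p+Mp$ with $p$ solving (8), and $\Pi(p+Mp)=p$.

If $z^*$ is a fixed point, choose $\lambda>0$ with $x^0\le_L\lambda z^*$. Then $0\le_Lx^k\le_L\lambda z^*$ for all $k$, so the sequence is bounded.

Conversely, suppose it is bounded. Since $|x^k|$ is nondecreasing, a cluster point $z$ lies in $\operatorname{int}L$ and satisfies $|\Phi(z)|=|z|$. So $z$ is fixed. The sets $\{x:(1-\varepsilon)z\le_Lx\le_L(1+\varepsilon)z\}$, $0<\varepsilon<1$, are invariant under $\Phi$ and form a neighbourhood base at $z$. Hence $x^k\to z$. ■

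## 4. Families of positive projections

In this section we show that a cone with a suitable family of positive projections onto hyperplanes is ellipsoidal. The plan is to identify all the hyperplane sections with one another, and then to find many reflection symmetries of one section.

A linear map which preserves a proper cone and fixes an interior point $e$ also preserves the order interval between $-e$ and $e$. Its norm is therefore bounded, locally uniformly in $e$. In particular, the automorphisms of the cone which fix $e$ form a compact group.

Let $L$ be an arbitrary proper cone. For $f\neq0$ put

$$C_f=L\cap H_f,\qquad D(f)=\{v: f(v)=1\text{ and }x-f(x)v\in L\ \ \forall x\in L\}.$$

Throughout this section, $\Sigma$ is a connected $C^1$ submanifold of the unit sphere, without boundary and of dimension $m\ge2$, such that

$$H_f\cap\operatorname{int}L\ne\varnothing\quad\text{and}\quad D(f)\ne\varnothing\qquad\forall f\in\Sigma.\tag{9}$$

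The tangent space $T_f$ of $\Sigma$ at $f$ is orthogonal to $f$, so we can regard it as an $m$-dimensional space of functionals on $H_f$. We call $f$ *anchored* if some point of $H_f\cap\operatorname{int}L$ is annihilated by $T_f$. This is possible only when $n\ge m+2\ge4$.

On $\Sigma$, the sets $D(f)$ are convex and locally uniformly bounded, and $D$ has closed graph. So there is a Borel *selection* $v(f)\in D(f)$, for example the element of least norm. Fix any Borel selection $v$. We call it *degenerate* if, on some nonempty open subset of $\Sigma$, almost all the vectors $v(f)$ lie on one line through the origin.

We shall often use the following observation:

$$x\in\partial L\cap H_f,\quad u\in D(f)\quad\Longrightarrow\quad g(x)=g(u)=0\ \text{ for some }g\in L^*\setminus\{0\}.\tag{10}$$

To obtain $g$, compose a supporting functional of $C_f$ at $x$ with the projection onto $H_f$ along $u$.

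**Lemma 6** *Let $f_t$, $t\in[0,1]$, be a piecewise $C^1$ path in $\Sigma$. The solutions of*

$$\dot x(t)=-\dot f_t(x(t))\,v(f_t)\tag{11}$$

*define linear isomorphisms $H_{f_0}\to H_{f_t}$ which depend continuously on $t$ and map $C_{f_0}$ onto $C_{f_t}$.*

*Proof* The equation is linear with bounded measurable coefficients, and $f_t(x(t))$ is constant along its solutions. This gives the isomorphisms.

Let $x(0)\in C_{f_0}$, let $\delta(t)$ be the distance from $x(t)$ to $C_{f_t}$, and let $E_t$ be the projection onto $H_{f_t}$ along $v(f_t)$. For $z\in H_{f_s}$ we have $E_tz=z-(f_t-f_s)(z)v(f_t)$, so $\|E_tz\|\le(1+c|t-s|)\|z\|$ for a constant $c$. Since $E_t$ maps $C_{f_s}$ into $C_{f_t}$ and fixes $x(t)$,

$$\delta(t)\le(1+c|t-s|)\delta(s)+\|E_t(x(t)-x(s))\|.$$

The last term is $O(|t-s|)$, so $\delta$ is Lipschitz. For almost every $t$ that term is $o(|t-s|)$ as $s\to t$, because $E_t\dot x(t)=0$. Hence $\dot\delta\le c\delta$ almost everywhere, and $\delta=0$. Reversing the path gives the opposite inclusion. ■

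A *mirror* of a proper cone $C$ in a space $H$ is a hyperplane of $H$ which is the fixed set of a linear reflection preserving $C$.

**Lemma 7** *If $v$ is not degenerate and $f_0\in\Sigma$ is anchored, then $H_{f_0}\cap\ker\xi$ is a mirror of $C_{f_0}$ for every nonzero $\xi\in T_{f_0}$.*

*Proof* Write $H=H_{f_0}$ and $C=C_{f_0}$, and let $p\in H\cap\operatorname{int}L$ be annihilated by $T_{f_0}$. Choose a chart $y\mapsto f_y$ centred at $0\in\mathbb R^m$, and let $\xi_1,\dots,\xi_m$ be its partial derivatives at $0$. For a smooth boundary point $x$ of $C$ in $H$, let $g_x$ be the normal with $g_x(p)=1$. Consider the linear system

$$g_x(\sigma_b)\xi_a(x)-g_x(\sigma_a)\xi_b(x)=0\qquad(x\text{ smooth},\ 1\le a,b\le m)\tag{12}$$

in the unknowns $\sigma_1,\dots,\sigma_m\in H$. We shall use the sublinear function $\rho(z)=\min\{t:z+tp\in L\}$.

*Step 1: system (12) has a nonzero solution.* Let $\Omega$ be the ball of small radius $\varepsilon$ about $0\in\mathbb R^m$. On $\Omega$ the function $\tilde v(y)=v(f_y)/f_0(v(f_y))$ is defined and bounded. Let $u$ be its mean value and put $w=\tilde v-u$. Then $f_0(u)=1$, the vector $u$ stays bounded as $\varepsilon\to0$, and $w$ takes values in $H$.

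Fix a smooth point $x$. By the contraction principle, for small $\varepsilon$ the equation

$$s=-(f_y-f_0)\big(x+su+\rho(x+su)p\big)$$

has a unique solution $s=s(y)$ for each $y\in\Omega$. This function vanishes at $0$ and is Lipschitz, with a constant independent of $\varepsilon$. Put

$$t(y)=\rho(x+s(y)u),\qquad x(y)=x+s(y)u+t(y)p.$$

Then $x(y)\in\partial L\cap H_{f_y}$. Differentiating the equation for $s$ gives $\partial_as=-\xi_a(x)+o(1)$ almost everywhere, where $o(1)$ tends to zero uniformly as $\varepsilon\to0$.

By (10), there is $g^y\in L^*$ with $g^y(p)=1$ which vanishes at $x(y)$ and at $\tilde v(y)$. Since $x$ is a smooth point of $C$, the restriction of $g^y$ to $H$ equals $g_x+o(1)$. The function $y'\mapsto g^y(x(y'))$ has a minimum at $y$. So, wherever $s$ and $t$ are differentiable,

$$\partial_at=-g^y(u)\,\partial_as=g^y(w)\,\partial_as=-g_x(w)\xi_a(x)+e_a,\qquad|e_a|\le o(1)\|w\|.$$

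Mixed derivatives of $t$ commute in the sense of distributions. Therefore

$$g_x(\partial_bw)\xi_a(x)-g_x(\partial_aw)\xi_b(x)=\partial_be_a-\partial_ae_b.\tag{13}$$

For a distribution $F$ on $\Omega$, let $\|F\|_{-1}$ be the supremum of $F(\psi)$ over test functions with $\|\nabla\psi\|_{L^2}\le1$. The inequality of Nečas [7, Chapter I, Section 2] states that

$$\|h\|_{L^2}\le c_m\sum_a\|\partial_ah\|_{-1}$$

for all $h\in L^2(\Omega)$ of mean zero. By scaling, $c_m$ does not depend on the radius.

Suppose that (12) has only the zero solution. Then finitely many of its equations already have only the zero solution. Consequently, each coordinate of each $\partial_aw$ is a fixed finite linear combination of left sides of (13). The right sides have $\|\cdot\|_{-1}$ norm at most $o(1)\|w\|_{L^2}$. The inequality of Nečas now gives $\|w\|_{L^2}\le o(1)\|w\|_{L^2}$. So $w=0$ almost everywhere for small $\varepsilon$, and $v$ is degenerate, contrary to the assumption.

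*Step 2: the symmetries.* Take a nonzero solution of (12) and define $N_{ab}z=\xi_a(z)\sigma_b-\xi_b(z)\sigma_a$ for $z\in H$. Then $N_{ab}p=0$.

If $\rho|_H$ is differentiable at $z$, then $x=z+\rho(z)p$ is a smooth point of $C$ and the derivative is $-g_x$. By (12), this derivative vanishes on $N_{ab}z=N_{ab}x$. Since this holds for almost every $z$, the Lipschitz function $\rho|_H$ is invariant under $\exp(tN_{ab})$. Hence these maps belong to the compact group of automorphisms of $C$ which fix $p$.

Give $H$ a scalar product $(\cdot,\cdot)$ invariant under this group, and use it to identify each $\xi_a$ with a vector of $H$. The operators $N_{ab}$ are skew-symmetric, so

$$(\xi_a,z)(\sigma_b,z)=(\xi_b,z)(\sigma_a,z)\qquad\forall z\in H.$$

As the $\xi_a$ are independent, it follows that $\sigma_a=\lambda\xi_a$ for all $a$, with a common $\lambda\ne0$. Thus the $N_{ab}$ generate all rotations of $\operatorname{span}\{\xi_a\}$, extended by the identity on its orthogonal complement. Since $m\ge2$, this group has the same orbits as the full orthogonal group of that subspace. So $C$ is invariant under the orthogonal reflection in $\ker\xi$ for each nonzero $\xi\in\operatorname{span}\{\xi_a\}$. ■

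**Lemma 8** *Let $C$ be a proper cone in a space $H$ of dimension at least three. If a connected family of mirrors of $C$ has intersection $\{0\}$, then $C$ is ellipsoidal.*

*Proof* Each mirror meets $\operatorname{int}C$ and determines its reflection. Indeed, the product of two different reflections with mirror $\ker\xi$ has the form $z\mapsto z+\xi(z)b$ with $b\ne0$ and $\xi(b)=0$. Its integer powers would produce a line in $C$. By this uniqueness and the norm bound at the start of the section, the reflection depends continuously on the mirror.

Let $\mathfrak g$ be the Lie algebra of the closed linear group $\operatorname{Aut}(C)$. Fix a reflection $s$ of $C$ with mirror $\ker\xi$, and put

$$\mathfrak p=\{X\in\mathfrak g:sXs=-X\},\qquad W_\xi=\mathbb R\xi+\{\xi\circ X:X\in\mathfrak p\}.$$

For $X\in\mathfrak p$, the operator $X^2$ commutes with $s$, so $\xi\circ X^2\in\mathbb R\xi$. Hence $\xi\circ e^X\in W_\xi$. The kernel of $\xi\circ e^X$ is a mirror. Moreover, $X\mapsto\mathbb R(\xi\circ e^X)$ is a submersion at $0$ from $\mathfrak p$ to the projective space of $W_\xi$.

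Conversely, let $s'$ be a reflection of $C$ close to $s$. Then $ss'=e^{2X}$ for a small $X\in\mathfrak g$. Conjugation by $s$ inverts $ss'$, so $X\in\mathfrak p$. Thus $s'=e^{-X}se^X$, and its mirror is $\ker(\xi\circ e^X)$.

We have shown that, near $\ker\xi$, the mirrors are exactly the kernels of elements of $W_\xi$. So $W_\xi$ is locally constant on the set of mirrors, and hence constant on the given family. Since the family has intersection $\{0\}$, this constant space consists of all functionals on $H$. Therefore all hyperplanes close to some mirror are mirrors.

Choose a point $e\in\operatorname{int}C$ on that mirror. Let $G$ be the compact group of automorphisms of $C$ which fix $e$, and choose a $G$-invariant scalar product. Then $G$ contains the orthogonal reflections whose normals lie in a certain open subset of the unit sphere of $e^\perp$. If $z$ belongs to this subset, its images under these reflections cover a neighbourhood of $-z$ in the sphere. So the compact orbit $Gz$ is open, and it is the whole sphere. Thus $C$ is a cone of revolution about $e$. ■

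**Proposition 9** *Assume (9). Suppose that $v$ is not degenerate and that some connected open set $\Sigma'\subset\Sigma$ of anchored points spans $\mathbb R^n$. If every point of $\partial L$ lies in $H_f$ for some $f\in\Sigma$, then $L$ is ellipsoidal.*

*Proof* *Step 1: the sections are ellipsoidal.* Fix $f_0\in\Sigma'$. For every piecewise $C^1$ path $f_t$ in $\Sigma'$ starting at $f_0$, use Lemma 6 to pull back to $H_{f_0}$ the hyperplanes $H_{f_t}\cap\ker\xi$ with $0\ne\xi\in T_{f_t}$. By Lemma 7, this gives a connected family of mirrors of $C_{f_0}$.

Suppose that $x$ lies on all these mirrors. Along each path, the solution of (11) starting at $x$ then satisfies $\dot f_t(x(t))=0$, so it is constant. Hence $f(x)=0$ for all $f\in\Sigma'$, and $x=0$. By Lemma 8, $C_{f_0}$ is ellipsoidal. By Lemma 6, so is $C_f$ for every $f\in\Sigma$.

*Step 2: two sections lie on a quadric.* Let $q_f$ be a quadratic form of signature $(1,n-2)$ on $H_f$ which defines $C_f$. Extend it to $\mathbb R^n$ by composing with the projection along $v(f)$. Then $q_f\ge0$ on $L$.

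Write $f\sim f'$ if $H_f\ne H_{f'}$ and $H_f\cap H_{f'}$ meets $\operatorname{int}L$. This is an open symmetric relation. Every neighbourhood of $f$ contains infinitely many $f'\sim f$. To see this, take $e\in H_f\cap\operatorname{int}L$, use $m\ge2$ to choose a nonzero $\xi\in T_f$ with $\xi(e)=0$, and move from $f$ in the direction $\xi$.

Let $f\sim f'$ and $N=H_f\cap H_{f'}$, so that $\dim N\ge2$. On $N$ the forms $q_f$ and $q_{f'}$ are nondegenerate and define the same cone. After rescaling $q_{f'}$, we therefore have $q_f-q_{f'}=f\ell$ on $H_{f'}$, with $\ell$ linear.

Let $0\ne x\in N\cap\partial L$. The form $q_f$ is nonnegative on $C_{f'}$ and vanishes at $x$. So, on $H_{f'}$, its differential at $x$ is a multiple of that of $q_{f'}$. The two differentials agree and are nonzero on $N$, so they are equal. Hence $\ell(x)=0$. These points $x$ span $N$, so $\ell$ is a multiple of $f$ on $H_{f'}$. We obtain a unique number $c(f,f')\ge0$ such that

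$$q_f(x)=c(f,f')f(x)^2\qquad\forall x\in\partial L\cap H_{f'}.\tag{14}$$

*Step 3: $c(f,\cdot)$ is constant near $f'$.* Consider the nonzero $\xi\in T_{f'}$ which vanish at some $e\in H_{f'}\cap\operatorname{int}L$ with $f(e)\ne0$. They form an open set, which is nonempty because $m\ge2$. Choose a chart at $f'$ whose coordinate directions all belong to this set.

If $f_1\ne f_2$ lie on a coordinate line and are close to $f'$, then $H_{f_1}\cap H_{f_2}$ contains a point of $\operatorname{int}L$ where $f\ne0$. Having dimension at least two, it also contains a point of $\partial L$ where $f\ne0$. By (14), $c(f,f_1)=c(f,f_2)$. So $c(f,\cdot)$ is constant on a small coordinate cube.

*Step 4: there is a single quadric.* By Steps 2 and 3, whenever $f\sim f'$ the form

$$Q=q_f-c(f,f')f^2\tag{15}$$

vanishes on $\partial L\cap H_h$ for all $h\in\Sigma$ near $f'$. Its rank is at least three, so it vanishes identically on no hyperplane. Its restriction to each such $H_h$ is therefore a nonzero multiple of $q_h$.

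Suppose that two forms $Q,Q'$ have this property for all $h$ in the same open set. Scale them so that they agree on one hyperplane $H_h$. They then agree on $H_{h'}$ for each $h'\sim h$ in that set, because they agree at an interior point of $C_{h'}$. There are infinitely many such hyperplanes, so $Q=Q'$. Since $\Sigma$ is connected, all the forms (15) are proportional.

If $c(f,f')=0$ for one pair, then $Q$ is singular. In that case $c=0$ for all pairs, and every $v(f)$ lies in the one-dimensional kernel of $Q$. This is excluded because $v$ is not degenerate. Hence $c>0$, and the forms (15) have signature $(1,n-1)$.

By connectedness of $\Sigma$, one of the two ellipsoidal cones defined by $Q$, say $L'$, satisfies $L'\cap H_f=C_f$ for all $f\in\Sigma$. The last hypothesis gives $\partial L\subset\partial L'$, and so $L\subset L'$. The connected set $\operatorname{int}L'$ meets $L$ and misses $\partial L$, so $L=L'$. ■

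The next lemma shows that degeneracy cannot be merely local.

**Lemma 10** *If all points of $\Sigma$ are anchored and $v$ is degenerate, then there is a vector $u$ such that $f(u)\ne0$ and $u/f(u)\in D(f)$ for every $f\in\Sigma$.*

*Proof* For $u\ne0$, the set of $f\in\Sigma$ for which $D(f)$ meets $\mathbb Ru$ is closed. By degeneracy, its interior $O$ is nonempty for some $u$. Suppose that $O\ne\Sigma$. Then, in some chart, there is an open ball $\Omega\subset O$ whose boundary contains a point $f_0\notin O$. By closedness we may assume that $u\in D(f_0)$. Put $C=C_{f_0}$ and $Z=L+\mathbb Ru=C+\mathbb Ru$.

Let $N$ be the set of $x\in H_{f_0}$ for which the gradient of $f\mapsto f(x)$ at $f_0$, computed in the chart, is a multiple of the radius vector of $\Omega$. Since $m\ge2$, this is a proper subspace of $H_{f_0}$. It meets the interior of $C$ because $f_0$ is anchored. So the smooth points of $C$ outside $N$ are dense in the boundary of $C$, and their supporting half-spaces intersect in $C$. As $C$ is pointed, we can choose such points $x_1,\dots,x_{n-1}$ with independent normals $g_1,\dots,g_{n-1}$. Extend these functionals to $\mathbb R^n$ by $g_i(u)=0$.

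Fix $i$. Since $x_i\notin N$, there are $f_\pm\in\Omega$ with $f_\pm(u)>0$ and $f_-(x_i)<0<f_+(x_i)$. If $z\in Z$ is close to $x_i$, then its projections along $u$ onto $H_{f_+}$ and $H_{f_-}$ belong to $L$ and lie on opposite sides of $z$. Hence $L$ and $Z$ coincide near $x_i$.

For $f$ close to $f_0$, the line $x_i+\mathbb Ru$ therefore meets $H_f$ at a smooth point of $L$ with normal $g_i$. By (10), every $g_i$ vanishes on $D(f)$, so $D(f)\subset\mathbb Ru$. This gives $f_0\in O$, a contradiction. ■

## 5. Orders admitting isotone projections

In this section we prove the two converses of Theorem 4. We first specify the cones to which they apply.

A proper cone $K$ is *curved* if $K=\{x:f(x)\ge0\ \ \forall f\in\Sigma\}$, where $\Sigma$ is a connected $C^1$ submanifold of the unit sphere, without boundary and of dimension at least two, such that:

* each $f\in\Sigma$ is the normal of $K$ at some smooth point;
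* each nonempty open subset of $\Sigma$ spans $\mathbb R^n$.

*Remark 2* The following cones are curved.

(a) Smooth strictly convex cones of dimension $n\ge4$, such as the $p$-order cones with $1<p<\infty$. The dual cone is again smooth and strictly convex, and $\Sigma$ is the set of unit vectors in $\partial K^*$.

(b) The positive semidefinite cone of order $d\ge3$, with $\Sigma=\{uu^T:\|u\|=1\}$. The matrix $I-uu^T$ is a smooth point with normal $uu^T$. Open subsets of $\Sigma$ span because a nonzero quadratic form cannot vanish on an open set.

(c) The copositive cone of order $d\ge3$. Use the argument of (b), restricting $u$ to have positive entries.

The cones in (a) and (b) have no corners. For (b), the space $K_p\cap(-K_p)$ consists of all quadratic forms which vanish on $\ker p$, so its dimension is at least $d$ when $p\neq0$.

**Theorem 11** *Let $K$ be a curved cone and $L$ a proper cone with $K\setminus\{0\}\subset\operatorname{int}L$. The following are equivalent:*

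(i) *$L$ is ellipsoidal;*

(ii) *$P^\varphi_K$ is $L$-isotone for some convex $\varphi$ which is differentiable off the origin and satisfies H1–H3;*

(iii) *there is an $L$-isotone retraction onto $K$.*

*Proof* Theorem 4 gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. Let $R$ be a retraction as in (iii).

Let $f\in\Sigma$ be the normal at the smooth point $p$. Take $y$ with $f(y)<0$. As $p\in\operatorname{int}L$, there is $c>0$ with $-cp\le_Ly\le_Lcp$. For $t\ge c$, isotonicity gives

$$-cp\le_LR(tp+y)-tp\le_Lcp.$$

So these vectors have a cluster point as $t\to\infty$, and Lemma 1 shows that $D(f)\ne\varnothing$. Thus (9) holds. The function $h\mapsto h(p)$ on $\Sigma$ has a minimum at $f$, so $T_f$ annihilates $p$. Hence every point of $\Sigma$ is anchored.

Suppose that a Borel selection $v$ is degenerate, and take $u$ from Lemma 10. Then $f(u)$ has constant sign on $\Sigma$, so $u$ or $-u$ belongs to $K\setminus\{0\}\subset\operatorname{int}L$. But a linear map which preserves $L$ and annihilates an interior point of $L$ is zero. This is absurd for the projection onto $H_f$ along $u$. So $v$ is not degenerate.

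A nonzero $x\in\partial L$ lies in neither $K$ nor $-K$. So $f(x)$ takes both signs on $\Sigma$, and therefore vanishes somewhere. Proposition 9 now gives (i). ■

*Remark 3* Neither hypothesis of Theorem 11 can be dropped.

Let $n\ge3$, and let $K$ be the simplicial cone whose generators have Gram matrix $I+\mathbf 1\mathbf 1^T$. The inverse of this matrix has negative off-diagonal entries, so $P_K$ is $K$-isotone [9]. It is then also $K^*$-isotone [15, Theorem 3]. Here $K\setminus\{0\}\subset\operatorname{int}K^*$, but $K^*$ is not ellipsoidal.

Next, $(t,y)\mapsto(\max\{t,\|y\|\},y)$ is a retraction onto the Lorentz cone. It is isotone for the polyhedral cone $\{(t,y):y\ge0,\ |t|\le\sum_i y_i\}$, which does not contain the Lorentz cone.

For cones without corners, an ellipsoidal order containing the cone also determines the projection.

**Proposition 12** *Let $K$ be a proper cone without corners and $L\supset K$ an ellipsoidal cone. If $P^\varphi_K$ is $L$-isotone, then $K\setminus\{0\}\subset\operatorname{int}L$, $P^\varphi_K=\Pi_{K,L}$, and $\varphi$ is not even.*

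*Proof* Write $P=P^\varphi_K$. Suppose that $0\ne p\in K\cap\partial L$. Then $f=Jp$ belongs to $K^*$ and vanishes at $p$. Put $r=r(f)$, so that $[p,r]<0$, and choose $e\in K_p\cap(-K_p)$ outside $\mathbb Rp$. Then $[p,e]=0$. The vector $a=sp+e$ belongs to $K_p$, and it lies outside $L$ by L2. Yet $a-r\in\operatorname{int}L$ for large $s$ by L3. This contradicts (3) with $y=r$ and $z=0$. Hence $K\setminus\{0\}\subset\operatorname{int}L$.

Now let $x\notin K$ satisfy $p=P(x)\ne0$, and put $r=x-p$ and $p_1=p/|p|$. By (1) and (2), relation (3) holds with $y=r$ and $z=0$. Let $w\in K_p$ satisfy $[w,p]=0$ and $[w,w]=-1$. Then $\ell_\pm=p_1\pm w\in\partial L$, and L1 shows that $s\ell_\pm-\delta p_1\notin L$ for all $s,\delta>0$.

If $[\ell_+,r]<0$, then L3 shows that $a=s\ell_+-\delta p_1\in K_p$ violates the second implication of (3) for small $\delta$ and large $s$. If $[\ell_-,r]>0$, then $a=-s\ell_-+\delta p_1\in K_p$ violates the first. Hence $[\ell_-,r]\le0\le[\ell_+,r]$, that is,

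$$-[w,r]\le[p_1,r]\le[w,r].$$

Since $p$ is not a corner, this applies to some pair $w,-w$, so $[p,r]=0$. Each $k\in K$ is a multiple of $p$ plus a nonnegative multiple of such a vector $w$, so $[k,r]\ge0$. Thus $x=p+r$ is the decomposition (6).

We have shown that $P=\Pi$ on the nonempty open set $\{P\ne0\}$, which is therefore contained in $\operatorname{int}K^\sharp$. Both mappings are continuous and $\Pi\ne0$ on $\operatorname{int}K^\sharp$, so this set is also closed in $\operatorname{int}K^\sharp$. Hence it equals $\operatorname{int}K^\sharp$, and $P=\Pi$ everywhere.

For the last assertion we argue as in [5, Theorem 9]. Choose $x\notin K^\sharp\cup(-K^\sharp)$. Then $P(x)=P(-x)=0$, so $\nabla\varphi(x)$ and $\nabla\varphi(-x)$ belong to $-K^*$. If $\varphi$ were even, these would be opposite nonzero vectors in a pointed cone. ■

In the final theorem no relation between $K$ and $L$ is assumed.

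**Theorem 13** *Let $K$ be a smooth strictly convex proper cone of dimension at least four, or the positive semidefinite cone of order at least three. Let $\varphi$ be convex, differentiable off the origin and satisfy H1–H3, and let $L$ be any proper cone. Then $P^\varphi_K$ is $L$-isotone if and only if, after replacing $L$ by $-L$ if necessary,*

$$L\text{ is ellipsoidal},\qquad K\setminus\{0\}\subset\operatorname{int}L,\qquad P^\varphi_K=\Pi_{K,L}.$$

*If $\varphi$ is even, then $P^\varphi_K$ is not $L$-isotone for any proper cone $L$.*

*Proof* The cones $L$ and $-L$ have the same isotone mappings, so sufficiency follows from Proposition 3. Suppose that $P=P^\varphi_K$ is $L$-isotone. By Remark 2 and Proposition 12, it is enough to show that $L$ is ellipsoidal and that $L$ or $-L$ contains $K$.

*Step 1: $K\subset L$ or $K\subset-L$.* Let $p$ generate an exposed ray, so that $K\cap H_f=\mathbb R_+p$ for some $f\in K^*$. Put $r=r(f)$. Then $P(r)=0$ by (2). Suppose that $p\notin L\cup(-L)$, and fix $e\in\operatorname{int}L$. By isotonicity, $P(r+se)\in L\cup(-L)$ for all real $s$.

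Assume that these vectors are nonzero along a sequence $s\to0$. After normalization they have a cluster point $k\in K\cap(L\cup(-L))$. By (1) and the continuity of $P$ and $\nabla\varphi$, we get $f(k)=0$. So $k$ is a positive multiple of $p$, which is impossible.

Hence $P(r\pm se)=0$ for some $s>0$. For small $t>0$ we have $r-se\le_Lr+tp\le_Lr+se$, so $P(r+tp)=0$, contrary to (2). Thus every exposed ray of $K$ lies in $L$ or in $-L$. For both families of cones, the exposed rays form a connected set and generate $K$. So we may assume that $K\subset L$.

*Step 2: condition (9) holds.* Let $\Sigma$ be as in Remark 2. By (2) and Lemma 1, the continuous function $v(f)=r(f)/f(r(f))$ satisfies $v(f)\in D(f)$ for all $f\in\Sigma$. In particular $C_f$, being the image of $L$ under a projection onto $H_f$, spans $H_f$.

Suppose that some $H_{f_0}$ misses $\operatorname{int}L$. Then $f_0\ge0$ on $L$, because $K\subset L$. For $x\in C_{f_0}$ and $f\in\Sigma$,

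$$0\le f_0\big(x-f(x)v(f)\big)=-f(x)f_0(v(f)).$$

Since $f_0(v(f))>0$ near $f_0$, the function $f\mapsto f(x)$ has a local maximum at $f_0$. So $T_{f_0}$ annihilates $C_{f_0}$, and hence $H_{f_0}$, which is absurd. This proves (9).

*Step 3: $L$ is ellipsoidal.* The point $r(f)$ determines the unit vector $f$, because $\varphi$ is differentiable there. So each line through the origin contains $v(f)$ for at most two $f\in\Sigma$, and $v$ is not degenerate.

By Step 2, $K\ne L$, so $\partial K$ meets $\operatorname{int}L$. Hence some smooth point $p$ of $K$ lies in $\operatorname{int}L$. The unit normals at smooth points near $p$ cover an open subset of $\Sigma$. In case (a) of Remark 2 this holds because the normal mapping is a homeomorphism on rays. In case (b) it follows by conjugating $p$ with small rotations. All these normals are anchored, as in the proof of Theorem 11.

Finally, a point $x\in\partial L$ lies in neither $\operatorname{int}K$ nor $-\operatorname{int}K$. As $\Sigma$ is compact and connected, $f(x)=0$ for some $f\in\Sigma$. Proposition 9 shows that $L$ is ellipsoidal. ■

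## 6. Final remarks

For generalized projections without the evenness assumption, the problem of [15] has a positive answer for every proper cone. For the cones of Theorem 13, and with $\varphi$ differentiable off the origin, both departures from the classical setting are unavoidable: the order must be ellipsoidal and the distance must be asymmetric. The norm in Theorem 4 depends on $K$ and $L$, but it never has to be evaluated, since the projection is determined by (6).

Several questions remain. Our converse results need a manifold of normals of dimension at least two, so they do not describe all the possible orders for three-dimensional cones. We have also not determined which non-curved cones admit an isotone projection, for some proper order, with an even $\varphi$. Finally, Theorem 5 gives convergence but no rate, and it would be useful to compare that iteration with its Euclidean counterpart.

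## References

[1] D. Azagra and C. Mudarra, *Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$*, Proc. London Math. Soc. 114 (2017), pp. 133–158.

[2] M.R. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*, Springer, Berlin, 1999.

[3] R.E. Bruck, *A characterization of Hilbert space*, Proc. Amer. Math. Soc. 43 (1974), pp. 173–175.

[4] G.R. Burton, *Some characterisations of the ellipsoid*, Israel J. Math. 28 (1977), pp. 339–349.

[5] O.P. Ferreira and S.Z. Németh, *Generalized isotone projection cones*, Optimization 61 (2012), pp. 1087–1098.

[6] M. Ghomi, *Strictly convex submanifolds and hypersurfaces of positive curvature*, J. Differential Geom. 57 (2001), pp. 239–271.

[7] V. Girault and P.-A. Raviart, *Finite Element Methods for Navier–Stokes Equations*, Springer, Berlin, 1986.

[8] I. González-García, J. Jerónimo-Castro, D.J. Verdusco-Hernández, and E. Morales-Amaya, *A characterization of the ellipsoid through planar grazes*, Mathematika 69 (2023); arXiv:2207.13294.

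[9] G. Isac and A.B. Németh, *Monotonicity of metric projections onto positive cones of ordered Euclidean spaces*, Arch. Math. 46 (1986), pp. 568–576.

[10] G. Isac and A.B. Németh, *Isotone projection cones in Hilbert spaces and the complementarity problem*, Boll. Un. Mat. Ital. B (7) 4 (1990), pp. 773–802.

[11] J. Jerónimo-Castro, L. Montejano, and E. Morales-Amaya, *Flat grazes of convex bodies and local characterization of quadrics*, preprint (2025), arXiv:2503.00212.

[12] B. Lemmens and R. Nussbaum, *Nonlinear Perron–Frobenius Theory*, Cambridge University Press, Cambridge, 2012.

[13] P.-L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal. 16 (1979), pp. 964–979.

[14] A.B. Németh and S.Z. Németh, *Lattice-like operations and isotone projection sets*, Linear Algebra Appl. 439 (2013), pp. 2815–2828.

[15] A.B. Németh and S.Z. Németh, *Order isotonicity of the metric projection onto a closed convex cone*, preprint (2016), arXiv:1602.04743.

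[16] S.Z. Németh, *Iterative methods for nonlinear complementarity problems on isotone projection cones*, J. Math. Anal. Appl. 350 (2009), pp. 340–347.

[17] S.Z. Németh, *Characterizations of subdual cones via scalar monotonicity and applications to complementarity problems*, preprint (2026), arXiv:2608.21005.

[18] K. Nomizu and T. Sasaki, *Affine Differential Geometry*, Cambridge University Press, Cambridge, 1994.

[19] B. O'Donoghue, E. Chu, N. Parikh, and S. Boyd, *Conic optimization via operator splitting and homogeneous self-dual embedding*, J. Optim. Theory Appl. 169 (2016), pp. 1042–1068.

[20] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[21] O. Zariski, *The theorem of Riemann–Roch for high multiples of an effective divisor on an algebraic surface*, Ann. of Math. 76 (1962), pp. 560–615.

[22] B. Zawalski, *On flat shadow boundaries from point light sources and the characterization of ellipsoids*, preprint (2026), arXiv:2603.29130.
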